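# Disconnection on the Edge of Chaos: Percolation Thresholds for Pruning at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity-Based Pruning (SBP) sparsifies a neural network before training by keeping the weights with the largest values of $|W\,\partial\mathcal L/\partial W|$. Hayou et al. (2021) showed that it can remove a whole layer, and proposed to avoid this by initializing on the Edge of Chaos (EOC). However, a network with no empty layer may still have no path from input to output. In this paper, we determine when the last path disappears.

Consider a deep tanh network of width $N$ on the EOC, scored on one example. No layer is empty until the density reaches $N^{-2+o(1)}$, and a random mask stays connected down to density $1/N$. We prove that SBP disconnects the network at density $N^{-2/(3\sqrt3)+o(1)}$, when the average neuron still has about $N^{0.615}$ incoming weights. We find the exponent for a class of saturating activations and any fixed batch size, and show that no layerwise budget removes the gap. For tanh, we also obtain the limiting fraction of kept weights that lie on a path. For ReLU the effect is reversed, and SBP stays connected down to half the density of a random mask.

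## 1 Introduction

Pruning at initialization selects a sparse subnetwork before any training takes place. The standard one-shot method is SNIP (Lee et al., 2019), which ranks weights by their sensitivity $|W\,\partial\mathcal L/\partial W|$. Its best-known failure is the removal of an entire layer (Lee et al., 2020; Tanaka et al., 2020). Hayou et al. (2021) quantified this failure through the critical sparsity $s_{cr}$ at which some layer first becomes empty. Under mean-field approximations, they showed that $s_{cr}$ vanishes with depth in the ordered phase. They also showed that on the EOC (Schoenholz et al., 2017; Hayou et al., 2019) the scores of all layers have comparable second moments, and they proposed to prune there and rescale the surviving weights.

However, the surviving weights of consecutive layers must also meet. If they form no input–output path, the network computes a constant, however it is rescaled or trained. We therefore ask: *on the EOC, at what sparsity does SBP disconnect the network?*

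Vysogorets and Kempe (2023) measured empirically how many kept weights lie on no path. The available theory mostly concerns masks with independent entries. For these, reachability obeys a simple recursion (Pasande et al., 2026), and the percolation threshold is of order $1/N$ (see, e.g., arXiv:2612.18721). Dadoun et al. (2025) establish Jacobian stability for rescaled random masks down to density $\mathrm{polylog}(N)/N$, and note that sensitivity scores need different tools.

The closest result on SBP is that of Pham et al. (2026). They write the score as a product of row, column and edge factors, and derive the graphon limit of a layer at fixed density. That limit does not describe vanishing densities, nor how consecutive layers fit together. To our knowledge, no connectivity threshold has been proved for SBP.

**Table 1.** Density at which a deep network of width $N$ on the EOC loses its last path (scores from one example).

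| Pruning rule | Activation | Threshold |
|---|---|---|
| Random or magnitude | any | $(1+o(1))/N$ |
| SBP | ReLU | $(1+o(1))/(2N)$ |
| SBP | tanh | $N^{-0.3849\ldots+o(1)}$ |
| SBP, best layerwise budgets | tanh | $N^{-0.3849\ldots+o(1)}$ |
| SBP, then shuffled within layers | tanh | $N^{-1+o(1)}$ |

We make three contributions, partly summarized in Table 1.

- For saturating activations and any fixed batch size, we find the exact exponents of the connectivity threshold and of $1-s_{cr}$ on the EOC. SBP is polynomially worse than random pruning, however the weights are allocated to layers.
- For tanh, we give a closed formula for the fraction of kept weights that lie on a path. It falls from one to zero at density $\exp(-(\log N)^{1/4+o(1)})$.
- For ReLU, we find the threshold with its sharp constant.

All results concern true back-propagation at finite width $N\to\infty$, with no assumption of gradient independence. Proofs are in the appendices.

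## 2 Sensitivity Pruning with Saturating Activations

### 2.1 Setup and notations

Consider the fully connected network
$$y^0(x)=W^0x+B^0,\qquad y^l(x)=W^l\phi(y^{l-1}(x))+B^l,\quad 1\le l\le L+1, \tag{1}$$
where $x\in\mathbb R^d$, $y^0,\dots,y^L\in\mathbb R^N$ and $y^{L+1}\in\mathbb R^k$. All parameters are independent. Weights are $\mathcal N(0,\sigma_w^2/\text{fan-in})$ and biases are $\mathcal N(0,\sigma_b^2)$. Hereafter $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

We always initialize on the EOC, meaning that for some $q>0$,
$$q=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(\sqrt qZ)^2],\qquad \sigma_w^2\,\mathbb E[\phi'(\sqrt qZ)^2]=1.$$
The batch $x_1,\dots,x_n$ is linearly independent and normalized so that $\sigma_b^2+\sigma_w^2|x_a|^2/d=q$. The loss $\mathcal L$ is any differentiable function of the $n$ outputs whose residuals $r_a=\partial\mathcal L/\partial y^{L+1}(x_a)$ are almost surely not all zero.

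Only $N$ and $L$ vary. Unless stated otherwise,
$$N\to\infty,\qquad L/\log N\to\infty,\qquad L\le N^{1/10}. \tag{2}$$
We write w.h.p. for "with probability tending to one", and $o_P(1)$ for a term that tends to zero in probability.

We prune the square matrices $W^1,\dots,W^L$ and leave $W^0$ and $W^{L+1}$ dense, which can only help connectivity. At density $p$, a multiple of $1/(LN^2)$, SBP keeps the $pLN^2$ weights with the largest scores $|W^l_{ij}\,\partial\mathcal L/\partial W^l_{ij}|$. A *path* is a sequence of weights $W^1_{i_1i_0},W^2_{i_2i_1},\dots,W^L_{i_Li_{L-1}}$.

**Definition 1 (Critical densities).**

- $p_{cr}$ is the smallest density at which every layer keeps a weight. Up to one weight, this is $1-s_{cr}$.
- $p_{con}$ is the smallest density at which a path is kept.
- $p_{sh}$ is the value of $p_{con}$ after the scores in each layer are permuted uniformly and independently. This is the shuffling test of Frankle et al. (2021).

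**Definition 2 (Saturating activation).** We call $\phi$ saturating if it is odd, $C^2$ and concave on $[0,\infty)$, with $\phi'>0$ and $\phi,\phi',\phi''$ bounded. We then set
$$m=\sup|\phi\phi'|,\qquad M=\sup|\phi|\cdot\sup\phi',\qquad \gamma=m/M.$$

The supremum $m$ is attained at a finite point, where $|\phi|<\sup|\phi|$. Hence $\gamma<1$. For tanh,
$$\gamma=\max_{0\le u\le1}u(1-u^2)=\frac{2}{3\sqrt3}.$$
For erf, $\gamma\approx0.42$, and for arctan, $\gamma\approx0.26$.

### 2.2 The connectivity threshold

The batch enters through one number, which measures how the residuals add up:
$$\rho=\frac{|\sum_a r_a|}{(\sum_a|r_a|^2)^{1/2}},\qquad \theta=\min(\rho,1/\rho)\in[0,1].$$
For a single example, $\theta=1$. For $n$ equal residuals, $\theta=n^{-1/2}$.

**Theorem 1 (Three thresholds on the EOC).** *Let $\phi$ be saturating. Then*
$$p_{con}=N^{-\gamma\theta+o_P(1)},\qquad p_{sh}=N^{-\theta+o_P(1)},\qquad p_{cr}=N^{-2\theta+o_P(1)}.$$

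The third formula determines $s_{cr}$ on the EOC, where the bound of Hayou et al. (2021, Theorem 1) does not apply. For one example, it says that SBP is essentially optimal at avoiding empty layers, since every pruning rule has $p_{cr}\ge N^{-2}$. Yet the network is disconnected while each layer still holds $N^{2-\gamma+o(1)}$ weights. Neither a larger fixed batch nor another point of the EOC gives an exponent above $\gamma$.

The mechanism is easiest to see for one example. The score of the weight from neuron $j$ to neuron $i$ contains the factor $\phi'(y_i)|\phi(y_j)|$. High scores therefore run from saturated neurons to neurons near zero, and the number of kept weights is governed by $M$. An interior neuron of a path is both a target and a source, so it contributes $|\phi(y)\phi'(y)|\le m$. The rest of the score has an exponential tail, which turns the ratio $m/M$ into an exponent of $N$.

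It is classical that correlation between in-degree and out-degree moves a directed percolation threshold (Newman et al., 2001). Here the chain rule creates that correlation, and shuffling removes it.

The effect does not require large depth.

**Proposition 1 (Fixed depth).** *Let $\phi$ be saturating, $n=1$, and $L$ fixed. Then*
$$N^{-(1+1/L)\gamma^{1-1/L}-o_P(1)}\le p_{con}\le N^{-\gamma+o_P(1)}.$$

For tanh and $L=2$, the exponent on the left is about $-0.93$. Two pruned layers thus suffice to make SBP polynomially worse than a random mask.

### 2.3 Layerwise budgets

A common remedy for empty layers is to prescribe how many weights each layer keeps (see Vysogorets and Kempe, 2023). The next result covers every such rule, including rules that inspect the weights and the data.

**Theorem 2 (No budget beats $\gamma$).** *Let $\phi$ be saturating and $\epsilon>0$. W.h.p., for all integers $k_1,\dots,k_L\ge0$ with $\sum_lk_l\le LN^{2-\gamma-\epsilon}$, keeping the $k_l$ highest scores in each layer $l$ leaves no path.*

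By Theorem 1 with $n=1$, the exponent $\gamma$ cannot be lowered.

## 3 Dead Weights before Disconnection

Call a kept weight *live* if it lies on a kept path, and *dead* otherwise. Let $\mathcal E(p)$ be the fraction of kept weights that are live. For a random mask with $p\ge N^{-1+\epsilon}$, w.h.p. every row and column of every layer keeps a weight, so $\mathcal E(p)=1$.

**Theorem 3 (Fraction of live weights).** *Let $\phi=\tanh$ and $n=1$. For every sequence of densities $p=p_N\in(0,1]$, SBP satisfies*
$$\mathcal E(p)=\operatorname{erfc}\!\left(\frac{4q\,\log^2(1/p)}{\sqrt{\log N}\,\log\log N}\right)+o_P(1).$$

Almost all kept weights are therefore dead once $\log(1/p)\ge(\log N)^{1/4+\epsilon}$. This includes the density $N^{-\epsilon}$ for every $\epsilon>0$. The source neuron of a typical kept weight is then so saturated that none of its own incoming weights survives. Choosing a point of the EOC with smaller $q$ postpones the transition, but does not change its order.

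## 4 Sensitivity Pruning for ReLU Networks

For ReLU, the EOC is $(\sigma_w,\sigma_b)=(\sqrt2,0)$. The neurons with large output now also have maximal slope, so the correlation that hurts tanh becomes an advantage.

**Theorem 4 (SBP gains a factor of two).** *Let $\phi$ be ReLU and $n=1$. Then SBP satisfies $Np_{con}\to1/2$ in probability. For random or magnitude pruning, with any activation, $Np_{con}\to1$ in probability.*

The second statement is the classical branching threshold and is included for comparison.

## 5 Conclusion

Initializing on the EOC lets SBP keep every layer nonempty up to very high sparsity, but it does not keep the layers joined. With a saturating activation, connectivity is governed by the ratio $\sup|\phi\phi'|/(\sup|\phi|\sup\phi')$. Rescaling and layerwise budgets cannot overcome this obstruction. A remedy must change which weights are chosen within a layer, as iterative rescoring does (Tanaka et al., 2020; de Jorge et al., 2021).

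Our results are asymptotic, their error terms may decay slowly, and we report no experiments. We have not treated convolutional networks or batches that grow with the width.

## References

- Bayati, M. and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.
- Bollobás, B., S. Janson, and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- Dadoun, B., S. Hayou, H. Salam, M. E. A. Seddik, and P. Youssef (2025). On the stability of the Jacobian matrix in deep neural networks. arXiv:2506.08764.
- de Jorge, P., A. Sanyal, H. Behl, P. Torr, G. Rogez, and P. Dokania (2021). Progressive skeletonization: Trimming more fat from a network at initialization. *ICLR*.
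- Frankle, J., G. K. Dziugaite, D. Roy, and M. Carbin (2021). Pruning neural networks at initialization: Why are we missing the mark? *ICLR*.
- Hayou, S., A. Doucet, and J. Rousseau (2019). On the impact of the activation function on deep neural networks training. *ICML*.
- Hayou, S., J.-F. Ton, A. Doucet, and Y. W. Teh (2021). Robust pruning at initialization. *ICLR*. arXiv:2002.08797.
- Lee, N., T. Ajanthan, and P. Torr (2019). SNIP: Single-shot network pruning based on connection sensitivity. *ICLR*.
- Lee, N., T. Ajanthan, S. Gould, and P. Torr (2020). A signal propagation perspective for pruning neural networks at initialization. *ICLR*.
- Lou, Y., C. Mingard, Y. Nam, and S. Hayou (2021). Feature learning and signal propagation in deep neural networks. arXiv:2110.11749.
- Newman, M., S. Strogatz, and D. Watts (2001). Random graphs with arbitrary degree distributions and their applications. *Phys. Rev. E* 64.
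- Pasande, M., M. Jaworski, J. Rook, and E. Mocanu (2026). When sparsity breaks connectivity: Functional reachability and guided topology dynamics in extreme sparse training. arXiv:2610.17425.
- Pham, H., T.-A. Ta, and L. Tran-Thanh (2026). Pruning at initialisation through the lens of graphon limit: Convergence, expressivity, and generalisation. arXiv:2602.06675.
- Schoenholz, S., J. Gilmer, S. Ganguli, and J. Sohl-Dickstein (2017). Deep information propagation. *ICLR*.
- *Structural heterogeneity and learning in artificial neural networks* (2026). arXiv:2612.18721.
- Tanaka, H., D. Kunin, D. Yamins, and S. Ganguli (2020). Pruning neural networks without any data by iteratively conserving synaptic flow. *NeurIPS*.
- Vysogorets, A. and J. Kempe (2023). Connectivity matters: Neural network pruning through the lens of effective sparsity. *JMLR* 24.
- Yang, G. (2019). Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760.

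## A Preliminary Results

In this appendix we only assume $1\le L\le\Lambda:=N^{1/10}$. Put $\varepsilon_N=N^{-1/2}\log N$. Constants $C,c>0$ do not depend on $N$, $L$ or the layer.

Scalar functions such as $\phi$ and $f$ act entrywise on matrices, and $\circ$ is the entrywise product. By the Schur product theorem, if $A\succeq\delta I$ and $R$ is a correlation matrix, then $A\circ R\succeq\delta I$.

### A.1 Correlations at infinite width

Let $\phi$ be saturating, and define the correlation function
$$f(x)=q^{-1}\Big(\sigma_b^2+\sigma_w^2\,\mathbb E\big[\phi(\sqrt qZ_1)\,\phi\big(\sqrt q(xZ_1+\sqrt{1-x^2}Z_2)\big)\big]\Big).$$
By the Hermite expansion, $f$ is a power series with nonnegative coefficients. By Gaussian integration by parts, $f'(x)$ is $\sigma_w^2$ times the same expectation with $\phi'$ in place of $\phi$, and $f\in C^2[-1,1]$. We have
$$f(1)=f'(1)=1,\qquad f''(1)=q\sigma_w^2\,\mathbb E[\phi''(\sqrt qZ)^2]>0,$$
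and $0<f'<1$ on $(-1,1)$.

Let $Q^0_{ab}=(\sigma_b^2+\sigma_w^2\langle x_a,x_b\rangle/d)/q$, a positive definite correlation matrix, and let $Q^l=f(Q^{l-1})$. Let $\Phi^l=\mathbb E[\phi(y)\phi(y)^\top]$ for $y\sim\mathcal N(0,qQ^l)$. Estimates of the form (i) and (ii) below are known (Hayou et al., 2019; Lou et al., 2021).

**Lemma 1.**

(i) *For $a\ne b$, $1-Q^l_{ab}\sim2/(f''(1)\,l)$.*

(ii) *For $a\neq b$, $\prod_{l'=l+1}^Lf'(Q^{l'}_{ab})=(l/L)^2+o(1)$ as $L\to\infty$, uniformly in $0\le l\le L$.*

(iii) *The smallest eigenvalues of $Q^l$, $\Phi^l$ and $f'(Q^l)$ are at least $c/(l+1)$.*

*Proof.* (i) We have $x<f(x)<1$ on $(-1,1)$, so the iterates increase to $1$. Taylor's formula gives $(1-f(x))^{-1}-(1-x)^{-1}\to f''(1)/2$ as $x\to1$. Summing proves the claim for any starting point in $(-1,1)$.

(ii) By (i), $f'(Q^l_{ab})=1-(2+o(1))/l$. This gives the claim uniformly for $l\ge\eta L$, for each fixed $\eta>0$. For $l<\eta L$, the product lies in $[0,\eta^2+o(1)]$.

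(iii) Suppose $Q^l\succeq\delta I$ with $0<\delta<1$. Write $Q^l=\delta I+(1-\delta)Q'$, where $Q'$ is a correlation matrix. Then
$$f(Q^l)=f((1-\delta)Q')+(1-f(1-\delta))I\succeq(1-f(1-\delta))I.$$
Iterating and using the proof of (i) gives $Q^l\succeq cI/(l+1)$. Every positive entrywise power of $Q^l$ obeys the same bound, so $f'(Q^l)\succeq(1-f'(0))\,cI/(l+1)$. Finally, the first term of the Hermite expansion gives $\Phi^l\succeq q\,(\mathbb E\phi'(\sqrt qZ))^2Q^l$. ∎

### A.2 The forward pass

The next two lemmas hold for saturating $\phi$. They also hold for ReLU with $n=1$, where we set $Q^l=f'(Q^l)=1$.

Let $Y^l$ be the matrix with columns $y^l(x_a)$, and let $P_l$ be the orthogonal projector onto the column span of $\phi(Y^l)$. Let $\mathcal H_l$ be the $\sigma$-field generated by the parameters of layers $0,\dots,l$. Given $\mathcal H_{l-1}$, the rows of $Y^l$ are i.i.d. $\mathcal N(0,\Sigma^l)$, where
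$$\Sigma^0=qQ^0,\qquad\Sigma^l=\sigma_b^2\mathbf 1\mathbf 1^\top+\tfrac{\sigma_w^2}N\phi(Y^{l-1})^\top\phi(Y^{l-1}).$$

**Lemma 2.** *W.h.p., for all $0\le l\le L$,*
$$\Sigma^l=qQ^l+O(\Lambda\varepsilon_N),\qquad\tfrac{\sigma_w^2}N\phi'(Y^l)^\top\phi'(Y^l)=f'(Q^l)+O(\Lambda\varepsilon_N),\qquad\max_j(P_l)_{jj}\le \frac{C\Lambda}N.$$

*Proof.* Let $\phi$ be saturating. By Hoeffding's inequality, w.h.p. all entries of $\phi(Y^l)^\top\phi(Y^l)/N$ and $\phi'(Y^l)^\top\phi'(Y^l)/N$ are within $\varepsilon_N$ of their conditional means.

The map $u\mapsto\sigma_b^2+\sigma_w^2\mathbb E[\phi(\sqrt uZ)^2]$ is increasing and fixes $q$. Its derivative at $q$ is $1+\sigma_w^2\mathbb E[(\phi\phi'')(\sqrt qZ)]<1$. It is thus a contraction near $q$, and induction gives $\Sigma^l_{aa}=q+O(\varepsilon_N)$.

Since $\phi$ is bounded and Lipschitz, the correlation matrices $\hat Q^l$ of $\Sigma^l$ satisfy $\hat Q^{l+1}=f(\hat Q^l)+O(\varepsilon_N)$. As $f$ is 1-Lipschitz, the errors at most add up. This proves the first claim, and the second follows because $\phi'$ and $f'$ are Lipschitz.

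Likewise, $\phi(Y^l)^\top\phi(Y^l)/N=\Phi^l+O(\Lambda\varepsilon_N)$. This matrix is at least $cI/\Lambda$, by Lemma 1(iii) and $\Lambda^2\varepsilon_N\to0$. The rows of $\phi(Y^l)$ are bounded, so the third claim follows.

For ReLU, Bernstein's inequality gives $\Sigma^{l+1}/\Sigma^l=1+O(\varepsilon_N)$, and the fraction of positive pre-activations is $1/2+O(\varepsilon_N)$. Since $\max_j|Y_j^l|\le C\sqrt{\log N}$ w.h.p., we also have $(P_l)_{jj}\le C\log N/N$. ∎

### A.3 The backward pass

Let $X^l=\sqrt NW^l/\sigma_w$ for $l\ge1$. Write $r_a=|r_a|e_a$ with $|e_a|=1$, and put $w_a=|r_a|/(\sum_b|r_b|^2)^{1/2}$. Define
$$D^{L+1}=(e_1,\dots,e_n),\qquad H^l=(X^{l+1})^\top D^{l+1},\qquad D^l=\tfrac{\sigma_w}{\sqrt N}\,\phi'(Y^l)\circ H^l\quad(l\le L).$$
By the chain rule, the scores equal, up to one common positive factor,
$$S^l_{ij}=\big|X^l_{ij}\,\langle H^l_i,u^l_{ij}\rangle\big|,\qquad u^l_{ij}=\big(w_a\,\phi'(Y^l_{ia})\,\phi(Y^{l-1}_{ja})\big)_{a\le n},$$
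where $H^l_i$ is row $i$ of $H^l$.

Let $\mathcal F$ be the $\sigma$-field generated by all $Y^l$ and $B^l$, $0\le l\le L+1$. Define the $\mathcal F$-measurable correlation matrices
$$R^L=(\langle e_a,e_b\rangle)_{a,b},\qquad R^{l-1}=R^l\circ f'(Q^l).$$

The next lemma uses Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014; Yang, 2019). Connectivity depends on a vanishing fraction of the scores, so we need an error bound that holds for all of them at once.

**Lemma 3 (Uniform decoupling).** *On an enlarged probability space there are variables $\xi^l_{ij}$ ($1\le l\le L$) and $\zeta^l_i$ ($0\le l\le L$) with the following properties. Given $\mathcal F$, they are independent, with $\xi^l_{ij}\sim\mathcal N(0,1)$ and $\zeta^l_i\sim\mathcal N(0,R^l)$. Moreover, w.h.p.,*
$$\max_{l,i,j}|S^l_{ij}-T^l_{ij}|\le N^{-1/8},\qquad\text{where }T^l_{ij}=\big|\xi^l_{ij}\langle\zeta^l_i,u^l_{ij}\rangle\big|.$$
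*If $n=1$, the same bound holds with*
$$T^l_{ij}=\big|\xi^l_{ij}\,\zeta^l_i\,\phi'(z^l_i)\,\phi(z^{l-1}_j)\big|, \tag{3}$$
*where $z^l_i\sim\mathcal N(0,q)$, $\xi^l_{ij},\zeta^l_i\sim\mathcal N(0,1)$, and all these variables are independent.*

*Proof.* Let $G^l,\bar G^l$ be new independent standard Gaussian matrices.

*Step 1: conditioning on the forward pass.* Set $\tilde X^l=X^l(I-P_{l-1})+G^lP_{l-1}$. Given all variables of earlier layers, $\tilde X^l$ is standard Gaussian and independent of $(Y^l,B^l)$. The conditional law of $(Y^l,B^l)$ depends only on $Y^{l-1}$. Hence $\tilde X^1,\dots,\tilde X^{L+1}$ are independent of each other and of $\mathcal F$.

Let $\mathcal G_l=\sigma(\mathcal F,\tilde X^{l'},\bar G^{l'}:l'>l)$. Since each $X^lP_{l-1}$ is $\mathcal F$-measurable, $H^l$ and $D^l$ are $\mathcal G_l$-measurable. Put
$$\tilde H^l=(\tilde X^{l+1})^\top D^{l+1},\qquad\hat R^l=(D^{l+1})^\top D^{l+1}.$$
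Given $\mathcal G_{l+1}$, the rows of $\tilde H^l$ are i.i.d. $\mathcal N(0,\hat R^l)$. Also,
$$H^l-\tilde H^l=P_lH^l-P_l\tilde H^l.$$

*Step 2: $P_lH^l$ is small.* Let $J^l_a=\operatorname{diag}(\phi'(y^l(x_a)))W^l$. For an $\mathcal H_{l-1}$-measurable vector $h$,
$$\mathbb E\big[|J^l_ah|^2\mid\mathcal H_{l-1}\big]=\sigma_w^2|h|^2\,\mathbb E[\phi'(y)^2Z^2]\le\sigma_w^2|h|^2\,\mathbb E[\phi'(y)^2],$$
where $(y,Z)$ is a centered Gaussian pair with $\operatorname{Var}y=\Sigma^l_{aa}$. For saturating $\phi$ this is Chebyshev's association inequality, since $\phi'(y)^2$ is nonincreasing in $|y|$ and $\mathbb E[Z^2\mid y]$ is nondecreasing in $|y|$. For ReLU it is an equality, by symmetry.

The first estimate of Lemma 2 at layer $l$ defines an $\mathcal H_{l-1}$-measurable event. On it, the right side above is at most $(1+C\Lambda\varepsilon_N)|h|^2$. Let $\Omega$ be the intersection of these events over $l$.

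Now let $h$ range over an $\mathcal H_l$-measurable orthonormal basis of the range of $P_l$. We have
$$|(h^\top H^l)_a|\le|X^{L+1}J^L_a\cdots J^{l+1}_ah|.$$
Since $(1+C\Lambda\varepsilon_N)^L\le2$, successive conditioning gives $\mathbb E[\mathbf 1_\Omega\|P_lH^l\|_F^2]\le C$. By Markov's inequality and a union bound, w.h.p. $\|P_lH^l\|_F\le\Lambda$ for all $l$.

*Step 3: backward covariances.* We use downward induction from $\hat R^L=R^L$. Suppose the diagonal entries of $\hat R^l$ are at most $2$. By Gaussian tail bounds and Bernstein's inequality, the following hold with probability at least $1-N^{-2}$ given $\mathcal G_{l+1}$:

- $\|P_l\tilde H^l\|_F\le\log N$ and $\max_{i,a}|\tilde H^l_{ia}|\le\log N$;
- each average $\frac{\sigma_w^2}N\sum_i\phi'(Y^l_{ia})\phi'(Y^l_{ib})\tilde H^l_{ia}\tilde H^l_{ib}$ is within $\varepsilon_N$ of its conditional mean.

On the events of Lemma 2 and Step 2, we then have $\|H^l-\tilde H^l\|_F\le2\Lambda$. Replacing $\tilde H^l$ by $H^l$ changes each average by $O(\Lambda\varepsilon_N)$. Therefore
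$$\hat R^{l-1}=\hat R^l\circ f'(Q^l)+O(\Lambda\varepsilon_N).$$
The entries of $f'(Q^l)$ lie in $[0,1]$, so the errors at most add up and the induction continues. Thus w.h.p., for all $l$,
$$\hat R^l=R^l+O(N^{-3/10}\log N),\qquad\max_{i,a}|H^l_{ia}-\tilde H^l_{ia}|\le C\Lambda^{3/2}N^{-1/2}. \tag{4}$$
The second bound uses $(P_l)_{ii}\le C\Lambda/N$ and the fact that the columns of $H^l-\tilde H^l$ lie in the range of $P_l$.

*Step 4: conditioning on the backward pass.* For $1\le l\le L$, take a polar decomposition $D^l=U^l(\hat R^{l-1})^{1/2}$. Here $U^l$ is $\mathcal G_l$-measurable with $n$ orthonormal columns, and square roots are matrix square roots. Put
$$\Pi^l=U^l(U^l)^\top,\qquad\Xi^{l-1}=(\tilde X^l)^\top U^l,\qquad\xi^l=(I-\Pi^l)\tilde X^l+\Pi^l\bar G^l.$$
Given $\mathcal G_l$, the matrices $\Xi^{l-1}$ and $\xi^l$ are independent and standard Gaussian. Both are $\mathcal G_{l-1}$-measurable. Setting $\zeta^L=\tilde H^L$ and $\zeta^l=\Xi^l(R^l)^{1/2}$ for $l<L$ therefore gives the stated joint law.

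For $l<L$ we have $\tilde H^l=\Xi^l(\hat R^l)^{1/2}$. The inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ and (4) give, w.h.p.,
$$\max|H^l-\zeta^l|\le N^{-3/20}\log^2N.$$

Next,
$$X^l-\xi^l=(X^l-G^l)P_{l-1}+\Pi^l(\tilde X^l-\bar G^l).$$
Given $\mathcal H_{l-1}$, entry $(i,j)$ of the first term is centered Gaussian with variance $2(P_{l-1})_{jj}$. Given $\mathcal G_l$, that of the second is centered Gaussian with variance $2\Pi^l_{ii}$. By Lemma 1(iii) and (4), $\hat R^{l-1}\succeq cI/\Lambda$, so $\Pi^l_{ii}\le C\Lambda\log^2N/N$. Hence $\max|X^l-\xi^l|\le N^{-2/5}$ w.h.p.

All factors in the scores are w.h.p. $O(\log N)$. It follows that $\max|S-T|\le N^{-3/20+o(1)}$.

Finally, for $n=1$ put $z^l=\sqrt{q/\Sigma^l}\,Y^l$, using fresh Gaussians if $\Sigma^l=0$. These variables are i.i.d. $\mathcal N(0,q)$ and independent of $(\xi,\zeta)$. W.h.p. they have the same signs as the $Y^l_i$ and differ from them by $O(\Lambda\varepsilon_N\log N)$. This gives (3). ∎

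## B Proofs for Section 2

Here $\phi$ is saturating, and either (2) holds or $n=1$ and $L$ is fixed. Define
$$\lambda_l=(w^\top R^lw)^{1/2}\le\sqrt n,\qquad v^l_{ij}=\big((u^l_{ij})^\top R^lu^l_{ij}\big)^{1/2}.$$
Let $\lambda_-=\min(1,\rho)$ and $\lambda_+=\max(1,\rho)$, so that $\theta=\lambda_-/\lambda_+$. Set $l_0=\lceil\sqrt{L\log N}\rceil$ if $n\ge2$, and $l_0=0$ if $n=1$.

Given $\mathcal F$, the arrays $T^l$ of different layers are independent, and $T^l_{ij}$ has the law of $v^l_{ij}|Z_1Z_2|$. Since $2|Z_1Z_2|\le Z_1^2+Z_2^2$,
$$\mathbb P(T^l_{ij}\ge t\mid\mathcal F)\le e^{-t/v^l_{ij}}. \tag{5}$$
By Lemma 3, we may pass between $S$ and $T$ at the cost of an additive $o(1)$.

**Lemma 4 (Layer scales).** *On an $\mathcal F$-measurable event of probability tending to one, uniformly in $l,i,j$,*
$$\lambda_l^2=1+(\rho^2-1)(l/L)^2+o(1),\qquad v^l_{ij}\le M\lambda_l+o(1),$$
*and, for $l>l_0$,*
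$$v^l_{ij}=\lambda_l\,\phi'(Y^l_{i1})\,|\phi(Y^{l-1}_{j1})|+o(1).$$

*Proof.* For $n=1$ we have $\lambda_l=\rho=1$, and the claims are immediate. Let $n\ge2$. Lemma 1(ii) gives $R^l_{ab}=(l/L)^2\langle e_a,e_b\rangle+o(1)$ for $a\ne b$. The formula for $\lambda_l$ follows, since $|w|=1$ and $|\sum_aw_ae_a|=\rho$.

By Lemmas 1(i) and 2, the conditional variance of $Y^l_{ia}-Y^l_{i1}$ is at most $C/l$. So w.h.p., for all $l\ge l_0$,
$$\max_{i,a}|Y^l_{ia}-Y^l_{i1}|\le C\sqrt{\log N/l_0}=o(1).$$
For $l>l_0$ this gives $u^l_{ij}=\phi'(Y^l_{i1})\phi(Y^{l-1}_{j1})\,w+o(1)$, and hence both claims about $v^l_{ij}$.

For $l\le l_0=o(L)$, we have $R^l=I+o(1)$, $\lambda_l=1+o(1)$ and $|u^l_{ij}|\le M$. This gives the upper bound on $v^l_{ij}$ for the remaining layers. ∎

**Lemma 5 (High scores).** *Fix $\epsilon>0$.*

(i) *For fixed $\alpha\in(0,2)$, w.h.p. every layer $l$ has at least $N^{2-\alpha-\epsilon}$ weights with score at least $(\alpha M\lambda_l-\epsilon)\log N$.*

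(ii) *W.h.p. there is a path whose score in each layer $l$ is at least $(m\lambda_l-\epsilon)\log N$.*

*Proof.* For fixed $z\in\mathbb R$, $\eta>0$ and $\alpha\in(0,2)$, define
$$\mathcal I_l(z)=\{i:\max_a|Y^l_{ia}-z|<\eta\},\qquad\mathcal I_l(z,\alpha)=\{i\in\mathcal I_l(z):|\langle\zeta^l_i,w\rangle|\ge\lambda_l\sqrt{\alpha\log N}\}.$$

The set $\{qQ^l:l\ge0\}\cup\{q\mathbf 1\mathbf 1^\top\}$ is compact. For each $\Sigma$ in it, $\mathcal N(0,\Sigma)$ gives positive mass to the open cube $(z-\eta,z+\eta)^n$. This mass is lower semicontinuous in $\Sigma$, so it is bounded below on a neighborhood of the set. Also, $\mathbb P(|Z|\ge\sqrt{\alpha\log N})\ge N^{-\alpha/2}/\log N$ for large $N$. By Lemma 2 and Chernoff's bound, w.h.p. for all $l$,
$$|\mathcal I_l(z)|\ge cN,\qquad|\mathcal I_l(z,\alpha)|\ge cN^{1-\alpha/2}/\log N.$$

W.h.p. we also have $\max|\zeta^l_i|\le C\sqrt{\log N}$. If $j\in\mathcal I_{l-1}(z)$ and $i\in\mathcal I_l(z',\alpha)$, then $u^l_{ij}=\phi'(z')\phi(z)w+O(\eta)$. If in addition $|\xi^l_{ij}|\ge\sqrt{\alpha\log N}$, then
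$$S^l_{ij}\ge\big(\alpha\lambda_l\,\phi'(z')|\phi(z)|-C\eta\big)\log N, \tag{6}$$
with $C$ independent of $\eta$.

(i) Take $z'=0$, $z$ large and $\eta$ small. The $\xi^l_{ij}$ are independent of the sets above. By Chernoff's bound, w.h.p. every layer has at least $cN^{2-\alpha}/\log^2N$ pairs satisfying (6).

(ii) Take $z=z'$ to be a maximizer of $|\phi\phi'|$, $\alpha<1$ close to $1$, and $\eta$ small. For a given $i$, the probability that no $j\in\mathcal I_{l-1}(z,\alpha)$ has $|\xi^l_{ij}|\ge\sqrt{\alpha\log N}$ is at most $\exp(-cN^{1-\alpha}/\log^2N)$. So w.h.p. such a $j$ exists for all $l$ and $i$. Start in $\mathcal I_L(z,\alpha)$, follow these choices backwards, and apply (6). ∎

**Lemma 6 (High scores do not chain).** *Assume (2) and fix $\epsilon>0$. There is a constant $K$ such that, w.h.p., no path segment through $K$ consecutive layers $l>l_0$ has score at least $(m\lambda_l+\epsilon)\log N$ in each of them.*

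*Proof.* Condition on $\mathcal F$, on the event of Lemma 4. Within a window of $K$ layers, $\lambda_l=\lambda+o(1)$ for a common $\lambda\le\sqrt n$.

Take a segment in this window, with values $v_1,\dots,v_K$. Each of its $K-1$ interior neurons contributes a factor $|\phi\phi'|\le m$ to the product of these values. The two endpoints together contribute at most $M$. Hence
$$v_1\cdots v_K\le\lambda^KMm^{K-1}+o(1).$$
By (5) and independence across layers, all $K$ values of $T$ on the segment are at least $t$ with probability at most $\exp(-t\sum_h1/v_h)$. There are $N^{K+1}$ segments in the window. By the AM–GM inequality, the expected number with this property is at most
$$N^{K+1}\exp\left(-\frac{Kt}{m\lambda\gamma^{-1/K}+o(1)}\right). \tag{7}$$

Take $t=(m\lambda+\epsilon/2)\log N$. For large $K$, the denominator in (7) is at most $m\lambda+\epsilon/4$. Then (7) is at most $N^{1-cK}$, where $c>0$ depends only on $\epsilon$, $m$ and $n$. Choose $K\ge2/c$ and sum over the at most $N^{1/10}$ windows. ∎

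**Proof of Theorem 1.** Define three critical score levels. Let $t_{cr}=\min_l\max_{ij}S^l_{ij}$. Let $t_{con}$ be the maximum over paths of the smallest score on the path, and let $t_{sh}$ be the same quantity after shuffling. We claim that
$$\frac{t_{con}}{\log N}=m\lambda_-+o_P(1),\qquad\frac{t_{sh}}{\log N}=M\lambda_-+o_P(1),\qquad\frac{t_{cr}}{\log N}=2M\lambda_-+o_P(1). \tag{8}$$

By Lemma 4, $\lambda_l\ge\lambda_--o(1)$ for all $l$. For fixed $K$, we have $\lambda_l=\lambda_-+o(1)$ on the window $(l_0,l_0+K]$ if $\rho\ge1$, and on $(L-K,L]$ otherwise. Call this the weakest window.

*Connectivity.* The lower bound on $t_{con}$ is Lemma 5(ii). The upper bound is Lemma 6, applied to the weakest window.

*Empty layers.* The lower bound on $t_{cr}$ is Lemma 5(i) with $\alpha$ close to $2$. For the upper bound, apply (5), Lemma 4 and a union bound to the $N^2$ weights of one layer in the weakest window.

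*Shuffling.* Given $\mathcal F$, the shuffled values of $T$ along a fixed segment are independent. In the weakest window, each is at least $t$ with probability at most $\exp(-t/(M\lambda_-+o(1)))$. For $t=(M\lambda_-+\epsilon)\log N$ and large $K$, a union bound over the $N^{K+1}$ segments gives the upper bound.

Conversely, Lemma 5(i) gives $\delta>0$ such that w.h.p. every layer has at least $N^{1+\delta}$ scores above $(M\lambda_--\epsilon)\log N$. After shuffling, a given row receives none of them with probability at most $(1-1/N)^{N^{1+\delta}}\le e^{-N^\delta}$. So w.h.p. every row receives one, and following them backwards gives a path. This proves (8).

It remains to convert levels into densities. Let $\hat p(t)$ be the fraction of weights with score at least $t$. For fixed $\alpha\in(0,2)$,
$$\hat p(\alpha M\lambda_+\log N)=N^{-\alpha+o_P(1)}. \tag{9}$$
The upper bound follows from (5), Lemma 4 and Markov's inequality. For the lower bound, at least $c(\epsilon)L$ layers have $\lambda_l\ge\lambda_+-\epsilon$. Apply Lemma 5(i) to these layers with a slightly larger $\alpha$.

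Each of the three pairs $(t_*,p_*)$ satisfies
$$\hat p(t_*+1)\le p_*\le\hat p(t_*),\qquad N^{-2}\le p_*\le1.$$
Since $\hat p$ is monotone, using (9) on an arbitrarily fine finite grid of values of $\alpha$ gives
$$-\frac{\log p_*}{\log N}=\min\left(\frac{t_*}{M\lambda_+\log N},\,2\right)+o_P(1). \tag{10}$$
Substituting (8) concludes the proof. ∎

**Proof of Proposition 1.** Here $\lambda_l=1$ and $l_0=0$, and the derivations of (7), (9) and (10) apply unchanged. Lemma 5(ii) and (7) with $K=L$ give
$$m-o_P(1)\le \frac{t_{con}}{\log N}\le(1+1/L)\,m\gamma^{-1/L}+o_P(1).$$
Now use (10). ∎

**Proof of Theorem 2.** We may assume $\epsilon<1$. By Lemma 4, w.h.p. $\lambda_l\ge1/2$ for all $l\le L/2$. Apply Lemma 5(i) with $\alpha=\gamma+\epsilon/2$ and tolerance $\min(\epsilon/4,\epsilon M/8)$. W.h.p., each layer $l\le L/2$ then has at least $N^{2-\gamma-3\epsilon/4}$ scores of size at least $(m\lambda_l+\epsilon M/8)\log N$.

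For any admissible budget, at most $LN^{-\epsilon/4}$ layers have $k_l>N^{2-\gamma-3\epsilon/4}$. For fixed $K$ and large $N$, the range $(l_0,L/2]$ therefore contains $K$ consecutive layers, none of which is of this kind. Every weight kept in these layers has score at least $(m\lambda_l+\epsilon M/8)\log N$. By Lemma 6, no kept segment crosses them.

None of the events used depends on the budget, so the conclusion holds for all budgets at once. ∎

## C Proof for Section 3

We use the representation (3) with $\phi=\tanh$. For one weight, write
$$y=|z^{l-1}_j|,\qquad y'=|z^l_i|,\qquad v=\tanh(y)\operatorname{sech}^2(y').$$
Let $F(t)=\mathbb P(T^l_{ij}\ge t)$. This function is continuous and decreases from $1$ to $0$.

**Lemma 7 (A typical kept weight).** *As $t\to\infty$, we have $-\log F(t)\sim t$, and $F(t+\delta)/F(t)\to e^{-\delta}$ for fixed $\delta\in\mathbb R$. Conditionally on $T^l_{ij}\ge t$,*
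$$\operatorname{sech}^2y=(1+o_P(1))\frac{\log t}{2qt},$$
*and $y'\ge t^{-2/3}$ with probability tending to one.*

*Proof.* The density of $|Z_1Z_2|$ is $\frac2\pi K_0$, where $K_0$ is the modified Bessel function. Hence
$$\Psi(x):=\mathbb P(|Z_1Z_2|\ge x)\sim\sqrt{2/(\pi x)}\,e^{-x},\qquad F(t)=\mathbb E\,\Psi(t/v).$$
We have $v\le1$ and $\mathbb P(v>1-\eta)>0$ for every $\eta>0$. Comparing the contributions of $\{v>1-\eta\}$ and $\{v<1-2\eta\}$ shows that $-\log F(t)\sim t$, and that $v\to1$ in conditional probability.

For $\delta\ge0$, the ratio $F(t+\delta)/F(t)$ is the conditional mean of $\Psi((t+\delta)/v)/\Psi(t/v)$. It tends to $e^{-\delta}$ by bounded convergence. Negative $\delta$ follows by shifting $t$.

Let $\mu_t$ be the law on $(0,\infty)^2$ with density proportional to
$$\exp\Big(-t\coth y\,\cosh^2y'-\frac{y^2+y'^2}{2q}\Big).$$
Under $\mu_t$ we also have $v\to1$ in probability. The conditional law of $(y,y')$ has density $(1+o(1))\sqrt v/\mathbb E_{\mu_t}\sqrt v$ with respect to $\mu_t$. The two laws are thus at total variation distance $o(1)$, and we may work with $\mu_t$.

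Given $y'$, put $t'=t\cosh^2y'$, so that $t'/t\to1$ in probability. The density of $y$ is proportional to $e^{-\psi(y)}$, where $\psi(y)=t'\coth y+y^2/(2q)$ is convex. Its minimizer $y_0$ solves $y_0\sinh^2y_0=qt'$. Therefore
$$y_0\sim\tfrac12\log t',\qquad\operatorname{sech}^2y_0\sim\frac{\log t'}{2qt'}.$$
For fixed $\eta>0$,
$$\psi'(y_0\pm\eta)=\frac{y_0}q\big(1-e^{\mp2\eta}+o(1)\big)\to\pm\infty.$$
By convexity, the mass beyond $y_0\pm\eta$ is at most $1/(\eta|\psi'(y_0\pm\eta)|)$. So $y-y_0\to0$ in probability, which gives the claim on $\operatorname{sech}^2y$.

Given $y\ge1$, the density of $y'$ is decreasing and varies by at most a constant factor on $[0,t^{-1/2}]$. It is thus bounded by $C\sqrt t$, and $y'<t^{-2/3}$ has probability at most $Ct^{-1/6}$. ∎

**Lemma 8 (A connected core).** *Fix $A\ge2$ and put $\beta_A=(1-1/A)\tanh A$. Let $\tau=o(\sqrt{\log N})$. W.h.p., if all weights with $T\ge\tau$ are kept, then every kept weight $W^l_{ij}$ satisfying*
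$$\beta_A\sqrt{2\log N}\,|\zeta^{l-1}_j|\operatorname{sech}^2(z^{l-1}_j)\ge\tau,\qquad|\tanh z^l_i|\ge\frac{2\tau\cosh^2(A+1)}{\sqrt{\log N}} \tag{11}$$
*is live.*

*Proof.* Call neuron $i$ of layer $l$ a core neuron if $A\le|z^l_i|\le A+1$ and $|\zeta^l_i|\ge1$. W.h.p. every layer has at least $cN$ core neurons. Call a weight large if $|\xi|\ge(1-1/A)\sqrt{2\log N}$. This has probability at least $N^{-(1-1/A)^2}/\log N$.

By a union bound, w.h.p. every neuron is joined by a large weight to a core neuron in each adjacent layer. A large weight between two core neurons has $T\ge c\sqrt{\log N}\ge\tau$, so it is kept. Every core neuron is therefore connected to layers $0$ and $L$.

If $l>1$, the first condition in (11) ensures that the large weight from the core into $j$ is kept. If $l<L$, the second does the same for the large weight from $i$ into the core. ∎

**Proof of Theorem 3.** By passing to subsequences, we may assume that the argument of erfc tends to some $\omega\in[0,\infty]$, and that one of the following cases holds.

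*Case 1: $p\le N^{-1/2}$.* Here $\omega=\infty$. Since $\gamma<1/2$, Theorem 1 gives $\mathcal E(p)=0$ w.h.p.

*Case 2: $p$ is bounded away from zero.* Here $\omega=0$. Take $\tau=\log\log N$. Only an $o_P(1)$ fraction of weights has $T\ge\tau-1$, so w.h.p. all weights with $T\ge\tau$ are kept. Each weight satisfies (11) with probability tending to one. Lemma 8 and Markov's inequality give $\mathcal E(p)\to1$ in probability.

*Case 3: $p\to0$ and $p>N^{-1/2}$.* Define $t$ by $F(t)=p$, so that $t\sim\log(1/p)$. Then
$$\frac{qt^2}{\sqrt{\log N}\,\log t}\to\omega. \tag{12}$$
For $0<\omega<\infty$, this holds because $\log t\sim\frac14\log\log N$. The cases $\omega\in\{0,\infty\}$ follow by monotonicity of $t^2/\log t$ for large $t$.

We use the following counting fact. Attach to each weight an event of probability $O(p)$, such that weights of one layer with no common endpoint have independent events. The count in one layer then has variance $O(N^3p)$, and so standard deviation $o(N^2p)$. Summing over layers, the total count equals its mean up to $o_P(pLN^2)$.

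In particular, for fixed $\delta$, Lemma 7 gives
$$\#\{T\ge t+\delta\}=(e^{-\delta}+o_P(1))\,pLN^2.$$
By Lemma 3, for each fixed $\delta>0$ the kept set lies w.h.p. between $\{T\ge t+\delta\}$ and $\{T\ge t-\delta\}$. It therefore differs from $\{T\ge t\}$ in $o_P(pLN^2)$ weights.

*Upper bound.* For $l\ge2$, put $\xi^*_j=\max_h|\xi^{l-1}_{jh}|$. If $W^l_{ij}$ is live, then $j$ has a kept incoming weight. This forces
$$\xi^*_j\,|\zeta^{l-1}_j|\operatorname{sech}^2(z^{l-1}_j)\ge t-1. \tag{13}$$
The variables $\xi^*_j$ and $\zeta^{l-1}_j$ are independent of those defining $T^l_{ij}$, and $\xi^*_j/\sqrt{2\log N}\to1$ in probability. By Lemma 7 and (12), the probability of (13) given $T^l_{ij}\ge t$ tends to
$$\mathbb P(|Z|\ge\sqrt2\,\omega)=\operatorname{erfc}(\omega).$$
The first layer holds an $o_P(1)$ fraction of the kept weights. The counting fact now gives $\mathcal E(p)\le\operatorname{erfc}(\omega)+o_P(1)$.

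*Lower bound.* We may assume $\omega<\infty$. Then $t\le(\log N)^{1/4+o(1)}$, and Lemma 8 applies with $\tau=t+1$. Condition on $T^l_{ij}\ge t$.

Since $t/\sqrt{\log N}=o(t^{-2/3})$, Lemma 7 shows that the second condition in (11) holds with probability tending to one. The first holds with probability tending to $\operatorname{erfc}(\omega/\beta_A)$. The counting fact gives
$$\mathcal E(p)\ge\operatorname{erfc}(\omega/\beta_A)-o_P(1).$$
Letting $A\to\infty$ concludes the proof. ∎

## D Proof for Section 4

**Proof of Theorem 4.** We use a branching argument of the kind familiar from inhomogeneous random graphs (Bollobás et al., 2007). After dividing the scores by $\sqrt q$, (3) becomes
$$T^l_{ij}=|\xi^l_{ij}\zeta^l_i|\,\mathbf 1\{z^l_i>0\}\max(z^{l-1}_j,0),$$
where all variables are independent and standard normal.

*Tail estimates.* Let $\Psi_3(t)=\mathbb P(|Z_1Z_2Z_3|\ge t)$. The minimum of $|x|^2$ on $\{|x_1x_2x_3|\ge1\}$ is $3$, and it is attained only when all $|x_i|=1$. Gaussian tail bounds therefore give $-\log\Psi_3(t)\sim\frac32t^{2/3}$. They also show that, conditionally on $|Z_1Z_2Z_3|\ge t$, each $Z_i^2/t^{2/3}\to1$ in probability.

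When $|Z_1Z_2|\asymp t^{2/3}$, a bounded shift of $t$ changes the tail probability of $Z_3$ by a factor $1+o(1)$. Thus $\Psi_3(t+O(1))\sim\Psi_3(t)$.

For fixed $\mu>0$, define $t_\mu$ by $\Psi_3(t_\mu)=2\mu/N$, so that $t_\mu^{2/3}\sim\frac23\log N$. A weight has $T\ge t_\mu$ with probability $\mu/(2N)$. Its value of $T$ is independent of those of all but at most $4N$ other weights. The number of weights with $T\ge t_\mu+O(1)$ therefore has relative variance $O(1/L)$. By Lemma 3, for fixed $\delta$,
$$\hat p(t_\mu+\delta)=(1+o_P(1))\frac{\mu}{2N}.$$
It suffices to show that, w.h.p., a path with all $T\ge t_\mu$ exists if $\mu>1$ and does not exist if $\mu<1$.

*The case $\mu<1$.* The expected number of such paths is
$$N^{L+1}2^{-(L+1)}\Psi_3(t_\mu)^L=\tfrac12N\mu^L,$$
which tends to zero by (2).

*The case $\mu>1$.* Let $\mathcal J=\{x>0:|x^2/\log N-2/3|\le0.01\}$, and define
$$\kappa(x,x')=\mathbb P(|Z|xx'\ge t_\mu)\,\mathbf 1\{x,x'\in\mathcal J\},\qquad\bar\kappa(x)=\mathbb E\,\kappa(x,|Z_1|).$$
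The conditional concentration above gives $\mathbb E\,\bar\kappa(|Z|)\sim2\mu/N$. From $\mathbb P(|Z|\ge x)\le e^{-x^2/2}$ we get, for large $N$,
$$\kappa\le N^{-0.32},\qquad\mathbb P(|Z|\in\mathcal J)\le N^{-0.32},\qquad\bar\kappa\le N^{-0.64}.$$

We construct sets $\mathcal R_l$ of $\lfloor\sqrt N\rfloor$ neurons of layer $l$ that have $z^l_i>0$ and are reachable from layer $0$ through weights with $T\ge t_\mu$. We choose $\mathcal R_l$ without inspecting the absolute values $|z^l_i|$. Conditionally on the construction so far, the values $z^l_j$, $j\in\mathcal R_l$, are then i.i.d. copies of $|Z|$. The set $\mathcal R_0$ exists w.h.p.

Fix $1<\mu'<\mu$. Given $\mathcal R_l$, Chernoff's bounds show that, except with probability $e^{-N^c}$,
$$\sum_{j\in\mathcal R_l}\bar\kappa(z^l_j)\ge\frac{2\mu'}{\sqrt N},\qquad\#\{j\in\mathcal R_l:z^l_j\in\mathcal J\}\le N^{0.2}.$$
The second inequality implies $\sum_{j\in\mathcal R_l}\kappa(z^l_j,x')\le N^{-0.12}$ for every $x'$. Given these values of $z^l_j$, the neurons of layer $l+1$ are reached from $\mathcal R_l$ independently, each with probability at least
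$$\frac12\,\mathbb E\Big[1-\exp\Big(-\sum_{j\in\mathcal R_l}\kappa(z^l_j,|Z|)\Big)\Big]\ge(1-N^{-0.12})\frac{\mu'}{\sqrt N}.$$
So at least $\sqrt N$ of them are reached, except with probability $e^{-N^c}$. Let $\mathcal R_{l+1}$ consist of the first $\lfloor\sqrt N\rfloor$. This choice depends on $z^{l+1}$ only through its signs. A union bound over layers gives a path.

*Random and magnitude pruning.* Here the scores are i.i.d. with a continuous law. Choose the level that each exceeds with probability $\mu/N$. The fraction of weights above this level is $(1+o_P(1))\mu/N$.

For $\mu<1$, the expected number of paths above the level is $N\mu^L\to0$. For $\mu>1$, a set of $\lfloor\sqrt N\rfloor$ neurons reaches each neuron of the next layer independently with probability $(1+o(1))\mu/\sqrt N$, and the same induction gives a path. ∎
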